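\documentclass[oneside]{amsart}
\usepackage[lmargin=30mm,rmargin=30mm,bmargin=25mm,tmargin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,bm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\p{\mathbb{P}}
\newcommand\1{\mathbf{1}}
\newcommand\D{\mathrm{d}}
\newcommand\CD{\mathscr{C}}
\newcommand\var{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}

\title[The least sample size in the method of moments]{The least sample size for Gaussian approximation in the method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
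For Gaussian data, the error in the Gaussian approximation of the first $d$ empirical moments depends exponentially on $d$. We determine how far this dependence can be reduced, in the convex distance, by changing the law of the data. For every law with $2d$ finite moments and more than $d$ support points, every $d$ above an absolute constant and every sample size $n$, the error is at least an absolute constant times $\min\{1,(\kappa_{\lfloor d/2\rfloor}/n)^{1/2}\}$. Here $\kappa_m\ge(m+1)^2$ is the mean square of the reciprocal Christoffel function. An inequality of Zhilova gives an upper bound of the same form with $\kappa_d$. Hence $n\gg d^2$ is necessary for every law, and sufficient for the arcsine law. For a law with unbounded support, the error can vanish along sample sizes $(n_d)$ only if $\sum_d(\log n_d)^2/d^3=\infty$. Conversely, for each such sequence with $n_d/d^2$ nondecreasing, we construct a law with a positive density on $\R$ for which the error vanishes. The lower bounds come from a reverse Berry--Esseen inequality for sample covariance matrices.
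\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Method of Moments compares the first $d$ empirical moments of a sample $X_1,\ldots,X_n$ with those of a hypothesised law $\mu$. Tests and confidence regions are calibrated by treating the standardised vector $\bm S_n\in\R^d$ of differences as a standard Gaussian vector $\bm Z$. The usual acceptance regions are convex, and the largest calibration error over convex regions is the convex distance $d_\CD(\bm S_n,\bm Z)$.

Basse-O'Connor and Kramer-Bang~\cite{BK} studied this error for $\mu=\mathcal N(0,1)$. Their main theorem states that
\begin{equation}\label{eq:BK}
c\,d^{-3/4}2^{3d/2}n^{-1/2}\le d_\CD(\bm S_n,\bm Z)\le C\,d^{3/4}2^{3d/2}n^{-1/2},
\end{equation}
where the lower bound is for $d\ge2$ and $n$ beyond an unspecified threshold $N_d$. Together with upper bounds for dependent Gaussian data~\cite{BK2}, they take this as an indication that moments of high order are expensive in a wide class of models. This raises the question of which part of the cost is due to the Gaussian law, and which part cannot be avoided by any law.

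We answer this question for i.i.d.\ data in the convex distance. Theorem~\ref{thm:main} gives a lower bound for every law for which $\bm S_n$ is defined, every $d$ above an absolute constant and every $n$. It implies that no law makes the error vanish unless $n/d^2\to\infty$, and this condition is sufficient for the arcsine law. For unbounded data the cost is almost exponential, and Theorem~\ref{thm:test} locates the boundary by a series test. For example, there is a law with unbounded support for which $\exp(d/(\log d)^\gamma)$ observations suffice if and only if $\gamma\le1/2$. We also find the exact order of the error for every Beta law. For the components of Neyman's smooth test~\cite{Neyman}, it is $\min\{1,d\sqrt{(\log d)/n}\}$ for large $d$.

Upper bounds in the convex distance are by now well understood. The third-moment bounds of Bentkus~\cite{Bentkus} and Rai\v c~\cite{Raic}, and the fourth-moment bound of Fang and Koike~\cite{FK}, contain a factor $d^{1/4}$. Recent preprints of Ling~\cite{Ling} (third moments) and Zhilova~\cite{Zhilova} (third and fourth moments) remove it. The lower bounds in~\cite{CD,FK,Zhilova} concern the worst case: they exhibit particular summands for which the error is large. The closest to our work is~\cite[Thm~1.4(i)]{Zhilova}, where a simplex law is shown to attain the fourth-moment bound, by adding up third-order contributions in a test function with convex sublevel sets. Our question concerns the best case, so the lower bound must hold for all $\mu$. No such bound exists for general summands, since they may be Gaussian themselves.

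What distinguishes moments is that polynomials can be multiplied. The moments up to order $d$ determine the empirical Gram matrix of the polynomials of degree at most $d/2$. This matrix is a sum of positive semidefinite terms, and it is therefore skewed. Theorem~\ref{thm:cov} shows that convex sets detect this skewness for every sample covariance matrix of large dimension with finite fourth moments.

The proof builds on several known ideas. Hall and Barbour~\cite{HB} reversed the Berry--Esseen inequality in dimension one, and Lemma~\ref{lem:scalar} is a simple estimate of their type. The trace of the cube is the statistic behind the signed triangle test of Bubeck, Ding, Eldan and R\'acz~\cite{BDER}, who compare Gaussian Wishart matrices with Wigner matrices in total variation. We write this statistic as a difference of two convex functions, and we evaluate it in the $L^3$ position of Lewis~\cite{Lewis}. This choice of position is what makes the estimate uniform in the law.

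\subsection{From Hermite Polynomials to General Orthogonal Polynomials}

Let $d\in\N$. We call a law $\mu$ on $\R$ \emph{$d$-admissible} if it has a finite moment of order $2d$ and more than $d$ support points. We write $\mathcal M$ for the set of laws that are $d$-admissible for all $d$. A $d$-admissible law has orthonormal polynomials $p_0=1,p_1,\ldots,p_d$, with $\deg p_q=q$. For an i.i.d.\ sequence $(X_k)_{k\in\N}$ with law $\mu$, we set
\begin{equation}\label{eq:Sn}
\bm S_n\coloneqq\frac1{\sqrt n}\sum_{k=1}^n\big(p_1(X_k),\ldots,p_d(X_k)\big)^\top .
\end{equation}
For $\mu=\mathcal N(0,1)$ we have $p_q=H_q/\sqrt{q!}$, with $H_q$ the Hermite polynomials, and~\eqref{eq:Sn} is the statistic in~\eqref{eq:BK}. The convex distance is invariant under invertible affine maps. Our results therefore apply equally to the raw empirical moments, compared with the Gaussian vector having the same mean and covariance.

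The bounds are expressed through
\begin{equation}\label{eq:kappa}
K_m(x)\coloneqq\sum_{q=0}^mp_q(x)^2,\qquad \kappa_m\coloneqq\int K_m^2\,\D\mu\in(0,\infty],\qquad 0\le m\le d.
\end{equation}
The function $1/K_m$ is the Christoffel function of $\mu$. The sequence $\kappa_m$ is nondecreasing, and $\kappa_m\ge(\int K_m\,\D\mu)^2=(m+1)^2$.

Section~\ref{sec:main} states the main results, and Subsection~\ref{sec:examples} applies them to classical laws and tests. Section~\ref{sec:prelim} collects the tools that we use, and Section~\ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:main}

For random elements $\bm X,\bm Y$ of a finite-dimensional real vector space, let
\[
d_\CD(\bm X,\bm Y)\coloneqq\sup_{A\in\CD}|\p(\bm X\in A)-\p(\bm Y\in A)|,
\]
where $\CD$ is the class of convex Borel sets. Applying the same affine map to $\bm X$ and $\bm Y$ does not increase $d_\CD$. With $\bm S_n$ as in~\eqref{eq:Sn} and $\bm Z\sim\mathcal N_d(\bm0,\bm I_d)$, we write
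\[
\Delta_\mu(n,d)\coloneqq d_\CD(\bm S_n,\bm Z).
\]

\begin{theorem}\label{thm:main}
There exist absolute constants $c_0>0$ and $d_0\in\N$ such that, for all $d\ge d_0$, all $d$-admissible laws $\mu$ and all $n\in\N$,
\begin{equation}\label{eq:lower}
\Delta_\mu(n,d)\ge c_0\min\bigg\{1,\sqrt{\frac{\kappa_{\lfloor d/2\rfloor}}{n}}\bigg\}\ge\frac{c_0}2\min\bigg\{1,\frac d{\sqrt n}\bigg\}.
\end{equation}
\end{theorem}

In the other direction, Zhilova's inequality, recalled in~\eqref{eq:Zh} below, gives
\begin{equation}\label{eq:upper}
\Delta_\mu(n,d)\le17\sqrt{\kappa_d/n},\qquad\text{for all }n,d\in\N\text{ and all $d$-admissible }\mu.
\end{equation}
Thus the sample size needed for a fixed small error lies between constant multiples of $\kappa_{\lfloor d/2\rfloor}$ and $\kappa_d$. Whenever these two numbers are comparable, \eqref{eq:lower} is the exact order of the error for all $n$.

\begin{remark}\label{rem:main}
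(I) The index $\lfloor d/2\rfloor$ in~\eqref{eq:lower} cannot be increased. If $\mu$ is $d$-admissible with an infinite moment of order $2d+2$, then $\kappa_{\lfloor d/2\rfloor+1}=\infty$. However, $\Delta_\mu(n,d)\to0$ as $n\to\infty$, because the Central Limit Theorem is uniform over convex sets~\cite{Rao}.

(II) The lower bound in~\eqref{eq:BK} is obtained from a single coordinate of $\bm S_n$. No reduction to one dimension can prove Theorem~\ref{thm:main}. Indeed, for the arcsine law and a unit vector $\bm v\in\R^d$, the polynomial $\sum_qv_qp_q$ is bounded by $\sqrt{2d}$ on the support. By the classical Berry--Esseen theorem, $\langle\bm v,\bm S_n\rangle$ is within Kolmogorov distance $\sqrt{2d/n}$ of $\mathcal N(0,1)$. For $d\ll n\ll d^2$, all projections of $\bm S_n$ are thus asymptotically Gaussian, while $\Delta_\mu(n,d)$ stays away from $0$. We claim no lower bounds for smaller classes of sets, such as quadrants or balls.
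\end{remark}

We say that a sequence $(n_d)_{d\in\N}$ in $\N$ \emph{suffices for} $\mu\in\mathcal M$ if $\Delta_\mu(n_d,d)\to0$ as $d\to\infty$. The next theorem shows how far the exponential growth in~\eqref{eq:BK} can be improved by the choice of $\mu$.

\begin{theorem}\label{thm:test}
Let $(n_d)_{d\in\N}$ be a sequence in $\N$.

\noindent\underline{Arbitrary support:} The sequence suffices for some $\mu\in\mathcal M$ if and only if $n_d/d^2\to\infty$. In that case it suffices for the arcsine law.

\noindent\underline{Unbounded support:} If the sequence suffices for some $\mu\in\mathcal M$ with unbounded support, then
\begin{equation}\label{eq:series}
\sum_{d=1}^\infty\frac{(\log n_d)^2}{d^3}=\infty.
\end{equation}
Conversely, if~\eqref{eq:series} holds and $n_d/d^2$ is eventually nondecreasing, then the sequence suffices for some symmetric $\mu\in\mathcal M$ with a positive density on $\R$.
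\end{theorem}

\begin{remark}
Our lower bounds and necessity statements do not depend on the preprint~\cite{Zhilova}. The published bound~\cite[Thm~1.1]{Raic} and the Cauchy--Schwarz inequality give~\eqref{eq:upper} with $58d^{3/4}$ in place of $17$. With this bound, the same proof gives the last assertion of Theorem~\ref{thm:test} when $n_d/d^{7/2}$ is eventually nondecreasing.
\end{remark}

Theorem~\ref{thm:main} follows from a reverse Berry--Esseen inequality for sample covariance matrices. It requires neither independent coordinates nor any moments beyond those that define the Gaussian limit. The vector $V$ need not be centred.

\begin{theorem}\label{thm:cov}
There exist absolute constants $c_0>0$ and $r_0\in\N$ with the following property. Let $r\ge r_0$, and let $V,V_1,V_2,\ldots$ be i.i.d.\ random vectors in $\R^r$ with $\E[VV^\top]=I$ and $\kappa\coloneqq\E[|V|^4]<\infty$. Let
\[
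W_n\coloneqq\frac1{\sqrt n}\sum_{k=1}^n(V_kV_k^\top-I),
\]
and let $W$ be the centred Gaussian symmetric matrix whose entries have the same covariances as those of $W_n$. Then
\[
d_\CD(W_n,W)\ge c_0\min\big\{1,\sqrt{\kappa/n}\big\},\qquad\text{for all }n\in\N.
\]
\end{theorem}

The proof compares $W_n$ with $-W_n$ on sublevel sets of the convex function $N\mapsto\tr((ANA^\top)_+^3)$, for a matrix $A$ adapted to the law of $V$.

\subsection{Classical laws and statistical tests}\label{sec:examples}

We write $f\asymp g$ if $f/g$ lies between two positive constants. We begin with bounded data, where the upper and lower bounds match. The case $a=b=1$ of part~(a) covers the components of Neyman's smooth test, and part~(b) covers the cell counts in Pearson's test.

\begin{corollary}\label{cor:bounded}
{\rm(a)} Let $\mu$ be the $\mathrm{Beta}(a,b)$ law with $a,b>0$, and let $s=\max\{a,b\}$. For $d\ge d_0$ and $n\in\N$, with constants depending only on $a$ and $b$,
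\[
\Delta_\mu(n,d)\asymp\min\bigg\{1,\frac{D_d}{\sqrt n}\bigg\},\qquad\text{where }D_d=
\begin{dcases}d,&s<1,\\ d\sqrt{\log d},&s=1,\\ d^{s},&s>1.\end{dcases}
\]

\noindent{\rm(b)} Let $r\ge r_0$, and let $\bm N$ be multinomial with $n$ trials and cell probabilities $\pi_1,\ldots,\pi_r>0$. Let $\bm G$ be Gaussian with the same mean and covariance. Then, with absolute constants,
\[
d_\CD(\bm N,\bm G)\asymp\min\bigg\{1,\Big(\sum_{j=1}^r\frac1{n\pi_j}\Big)^{1/2}\bigg\}.
\]
\end{corollary}

Part~(b) also shows that Theorem~\ref{thm:cov} is sharp, up to the constant, for all $r\ge r_0$ and all possible values $\kappa\ge r^2$. For unbounded data we obtain the following.

\begin{corollary}\label{cor:unbounded}
The following statements hold for all $n\in\N$ and all $d\ge d_1$, where $d_1$ and $c_1,c_2>0$ depend only on $\mu$.

\noindent{\rm(a)} If $\mu=\mathcal N(0,1)$, then $\Delta_\mu(n,d)\ge c_1\min\{1,d^{-1}3^{d/2}n^{-1/2}\}$.

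\noindent{\rm(b)} If $-\log\mu(|x|>R)\asymp R^a$ as $R\to\infty$, for some $a>0$, then $\Delta_\mu(n,d)\ge c_0\min\{1,e^{c_1d}n^{-1/2}\}$.

\noindent{\rm(c)} If $\mu$ has density proportional to $\exp(-e^{|x|})$, then
\[
c_0\min\big\{1,e^{c_1d/\sqrt{\log d}}\,n^{-1/2}\big\}\le\Delta_\mu(n,d)\le e^{c_2d/\sqrt{\log d}}\,n^{-1/2}.
\]
\end{corollary}

The base in~(a) is smaller than that in~\eqref{eq:BK}, but the bound needs no threshold $N_d$. Part~(b) shows that the cost is at least exponential for the gamma, Weibull, logistic and geometric laws. Part~(c) gives an explicit law at the boundary $\gamma=1/2$ mentioned in the introduction.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $\E[Y;A]=\E[Y\1_A]$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite, and $N_+$ denotes the positive part of $N$. Unless stated otherwise, $c,C>0$ are absolute constants which may change from line to line.

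We use three probabilistic inequalities. First, let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ centred vectors in $\R^d$ with identity covariance. Then~\cite[Thm~1.1]{Zhilova} gives
\begin{equation}\label{eq:Zh}
d_\CD\Big(n^{-1/2}\sum_{k=1}^n\zeta_k,\bm Z\Big)\le17\big(\E[|\zeta_1|^4]/n\big)^{1/2}.
\end{equation}
The summands in~\eqref{eq:Sn} have squared norm $K_d(X_k)-1$, so~\eqref{eq:upper} follows. Second, for independent centred Euclidean vectors $\zeta_k$ and $p\in\{4,6\}$, Rosenthal's inequality
\begin{equation}\label{eq:Ros}
\E\Big[\Big|\sum_k\zeta_k\Big|^p\Big]\le C\Big(\sum_k\E[|\zeta_k|^2]\Big)^{p/2}+C\sum_k\E[|\zeta_k|^p]
\end{equation}
holds with a constant independent of the dimension~\cite[Thm~4.1]{Pinelis}. Third, let $f$ and $f_1,\ldots,f_n$ be square-integrable functions of $n$ independent variables, where $f_k$ does not depend on the $k$th variable. The Efron--Stein inequality~\cite[Thm~3.1]{BLM} states that $\var(f)\le\sum_k\E[(f-f_k)^2]$.

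Third-order errors will be measured by $\psi(u)\coloneqq\min\{u,u^3\}$, $u\ge0$. This function is increasing, and for $u,v\ge0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:psi}
\psi(2u)\le8\psi(u),\qquad\psi(u+v)\le8\psi(u)+8\psi(v),\qquad u\le\eta+\eta^{-2}\psi(u).
\end{equation}
The convex function equal to $u^3$ on $[0,1]$ and to $3u-2$ on $[1,\infty)$ lies between $\psi$ and $3\psi$. Hence Jensen's inequality holds for $\psi$ up to a factor $3$.

For a symmetric matrix $N$, define
\[
F(N)\coloneqq\tr(N_+^3),\qquad\text{so that}\qquad F(N)-F(-N)=\tr(N^3).
\]
Since $t\mapsto t_+^3$ is convex and nondecreasing, $F$ is convex, and nondecreasing for $\preceq$; see~\cite[Thm~2.10]{Carlen}. Its gradient is $3N_+^2\preceq3N^2$, and so
\begin{equation}\label{eq:grad}
0\le F(N+L)-F(N)\le3\tr\big((N+L)^2L\big),\qquad\text{for }L\succeq0.
\end{equation}
Let $f$ be smooth, $N=\mathrm{diag}(\lambda_i)$ and $B$ symmetric. By the Daleckii--Krein formulas~\cite[Sec.~V.3]{Bhatia}, the first three derivatives of $t\mapsto\tr f(N+tB)$ at $t=0$ are
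\begin{equation}\label{eq:DK}
\tr(f'(N)B),\qquad\sum_{i,j}f'[\lambda_i,\lambda_j]B_{ij}^2,\qquad2\sum_{i,j,l}f'[\lambda_i,\lambda_j,\lambda_l]B_{ij}B_{jl}B_{li},
\end{equation}
where the brackets denote divided differences.

Finally, we recall some facts on polynomials. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:extremal}
K_m(x)=\max\Big\{p(x)^2:\deg p\le m,\ \int p^2\,\D\mu\le1\Big\}.
\end{equation}
The Chebyshev polynomials satisfy $T_m(\cos t)=\cos(mt)$ and $T_m(\cosh t)=\cosh(mt)$. Among polynomials of degree at most $m$ bounded by $1$ on $[-1,1]$, the polynomial $T_m$ has the largest modulus at each real point outside that interval~\cite{Rivlin}. With~\eqref{eq:extremal}, this gives
\begin{equation}\label{eq:growth}
K_m(x)\le e^{2mt}\sup_{[-R,R]}K_m,\qquad\text{for }R>0,\ t\ge0\text{ and }|x|\le R\cosh t.
\end{equation}
The arcsine law $\nu_R$ on $[-R,R]$ has orthonormal polynomials $\sqrt2\,T_q(x/R)$, $q\ge1$, so $K_m\le2m+1$ on its support. For a uniform law, the Legendre polynomials give $K_m\le(m+1)^2$ on the support.

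\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cov}}

The main step is Lemma~\ref{lem:asym}, which bounds from below the asymmetry of a sum of rank-one matrices. It requires a scalar estimate and a Taylor expansion of $F$.

\begin{lemma}\label{lem:scalar}
Let $\alpha,\alpha_1,\ldots,\alpha_n$ be i.i.d.\ and nonnegative with $n\E[\alpha^2]\le1$, and let $T=\sum_{k=1}^n(\alpha_k-\E[\alpha])$. Then
\[
n\E[\psi(\alpha)]\le C\big(d_\CD(T,-T)+n^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Put $m=\E[\alpha]\le n^{-1/2}$. Fix $u\in[1/2,1]$, and let $v=u(\alpha-m)$ and $\chi=\E[e^{iv}]$. Then $|\chi|\le1$ and $|\chi-1|\le1/(2n)$. Each term of the real number $\sigma=\sum_{j=0}^{n-1}\chi^j\bar\chi^{n-1-j}$ is therefore within $1/2$ of $1$, and $n/2\le\sigma\le n$. Since $\operatorname{Im}(\chi^n)=\sigma\operatorname{Im}\chi$ and $\E[v]=0$,
\[
-\E[\sin(uT)]=\sigma\,\E[v-\sin v].
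\]
As $v\ge-m$, we have $v-\sin v\ge c\psi(v_+)-m^3/6$. Moreover, $\psi(\alpha)\le64\psi(v_+)+8m^3$ by~\eqref{eq:psi}, and $nm^3\le n^{-1/2}$. It follows that
\[
c\,n\E[\psi(\alpha)]\le-\E[\sin(uT)]+Cn^{-1/2}.
\]
Integrate this against a fixed smooth probability density $w$ supported in $[1/2,1]$. The function $\omega(x)=\int w(u)\sin(ux)\,\D u$ is an odd Schwartz function, so
\[
2|\E[\omega(T)]|=|\E[\omega(T)]-\E[\omega(-T)]|\le d_\CD(T,-T)\int|\omega'(x)|\,\D x.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $N$ be symmetric, $P,Q\succeq0$ and $B=P-Q$. Put $g=\tr(N^2(P+Q))$ and $\tau=\|P\|^3+\|Q\|^3$. Then
\[
F(N\pm B)=F(N)\pm a+b+e_\pm,
\]
where $a=3\tr(N_+^2B)$, $|a|\le3g$, $0\le b\le6\sqrt{g\tau}$ and $|e_\pm|\le4\tau$. In particular, $|F(N\pm B)-F(N)|\le7(g+\tau)$.
\end{lemma}

\begin{proof}
Let $f$ be smooth with $|f'''|\le6$. The second divided differences of $f'$ are bounded by $3$, and $\sum_{i,j,l}|B_{ij}B_{jl}B_{li}|\le\|B\|^3$ in every orthonormal basis. By~\eqref{eq:DK}, the third derivative of $t\mapsto\tr f(N+tB)$ is bounded by $6\|B\|^3$ for all $t$. The remainders of its second-order Taylor expansion at $t=\pm1$ are thus at most $\|B\|^3\le4\tau$ in absolute value.

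Mollifications of $f(t)=t_+^3$ have third derivatives bounded by $6$, and they converge locally uniformly with two derivatives. Hence the expansion holds for $F$, with $b=\frac12\sum_{i,j}f'[\lambda_i,\lambda_j]B_{ij}^2$ in an eigenbasis of $N$. Since $0\le f'[\lambda_i,\lambda_j]\le3(\lambda_i)_++3(\lambda_j)_+$ and $B^2\preceq2P^2+2Q^2$,
\[
0\le b\le3\tr(N_+B^2)\le6\tr(N_+P^2)+6\tr(N_+Q^2).
\]
By the Cauchy--Schwarz inequality, $\tr(N_+P^2)^2\le\tr(N_+^2P)\tr(P^3)\le\tr(N^2P)\|P\|^3$, and likewise for $Q$. This gives $b\le6\sqrt{g\tau}$. The bound on $a$ follows from $0\preceq N_+^2\preceq N^2$.
\end{proof}

\begin{lemma}\label{lem:asym}
There exists an absolute constant $\eta\in(0,1)$ with the following property. Let $Y,Y_1,\ldots,Y_n$ be i.i.d.\ random vectors in $\R^r$ with $\E[|Y|^4]<\infty$, and set
\begin{gather*}
M=\sum_{k=1}^n\big(Y_kY_k^\top-\E[YY^\top]\big),\qquad H=n\E[|Y|^2YY^\top],\\
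\alpha=Y^\top HY,\qquad\Theta=n\E[\min\{|Y|^6,1\}].
\end{gather*}
If $n\E[\alpha^2]\le\eta$, then $\min\{\Theta,\eta\}\le C\big(d_\CD(M,-M)+n^{-1/2}\big)$.
\end{lemma}

\begin{proof}
We choose $\eta$ in the last line of the proof, and until then no constant depends on it. Replacing $Y$ by $\lambda Y$, $0<\lambda\le1$, preserves the hypothesis and the value of $d_\CD(M,-M)$. Under this scaling $\Theta$ is continuous in $\lambda$ and tends to $0$ with $\lambda$. We may therefore assume that $\Theta\le\eta$.

Put $\delta=d_\CD(M,-M)+n^{-1/2}$. Lemma~\ref{lem:scalar}, applied with $T=\tr(HM)$, and the hypothesis give
\begin{equation}\label{eq:alpha}
n\E[\psi(\alpha)]\le C\delta,\qquad\E[\alpha]\le n^{-1/2}\le\delta.
\end{equation}
We separate the small and the large summands. Let $\xi=YY^\top\1_{\{|Y|\le1\}}$ and $\Gamma=\E[\xi]$, define $\xi_k$ from $Y_k$ in the same way, and let
\[
B_k=\xi_k-\Gamma,\qquad U=\sum_{k=1}^nB_k,\qquad J=\sum_{k=1}^nY_kY_k^\top\1_{\{|Y_k|>1\}},\qquad L=\E[J].
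\]
Then $M+L=U+J$. Correspondingly, $\Theta=\Theta_0+\Theta_1$, where $\Theta_0=n\E[|Y|^6;|Y|\le1]$ and $\Theta_1=n\p(|Y|>1)$. By Jensen's inequality, $\tau=\|\xi\|^3+\|\Gamma\|^3$ satisfies
\begin{equation}\label{eq:tau}
\tau\le2,\qquad n\E[\tau]\le2\Theta_0,\qquad n\E[\tau^2]\le4\eta.
\end{equation}

\smallskip\noindent\emph{Step 1: moments of the gradient.}
Let $N$ be a sum of terms $\pm B_k$ with distinct indices and fixed signs, independent of $Y$, and let $g=\tr(N^2(\xi+\Gamma))$. We claim that
\begin{equation}\label{eq:g}
n\E[g^2]\le C\eta,\qquad n\E[\psi(g)]\le C(\eta\Theta_0+\eta^{-2}\delta).
\end{equation}
We have $g=g_0+\E[g_0\mid N]$, where $g_0=|NY|^2\1_{\{|Y|\le1\}}$. By~\eqref{eq:psi} and Jensen's inequality, it suffices to prove~\eqref{eq:g} for $g_0$.

Fix $y$ with $|y|\le1$, and put $\alpha(y)=y^\top Hy$ and $\beta(y)=n\E[|\xi y|^4]$. The vectors $B_ky$ are independent and centred, with
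\[
|B_ky|\le1,\qquad\sum_k\E[|B_ky|^2]\le\alpha(y),\qquad\sum_k\E[|B_ky|^4]\le16\beta(y).
\]
Hence $\E[|Ny|^2]\le\alpha(y)$, and~\eqref{eq:Ros} gives $\E[|Ny|^{2j}]\le C(\alpha(y)^j+\beta(y))$ for $j=2,3$. Consequently,
\begin{equation}\label{eq:Ny}
\E[|Ny|^4]\le C\big(\alpha(y)^2+\beta(y)\big),\qquad\E[\psi(|Ny|^2)]\le C\big(\psi(\alpha(y))+\beta(y)\big).
\end{equation}
Let $Y'$ be an independent copy of $Y$. Using $\langle Y,Y'\rangle^4\le|Y|^2|Y'|^2\langle Y,Y'\rangle^2$ and integrating over $Y$ first, we obtain
\[
\E[\beta(Y);|Y|\le1]\le n\E\big[|Y'|^6|Y|^2\langle Y,Y'\rangle^2;|Y'|\le1\big]=\E[|Y|^6\alpha;|Y|\le1].
\]
By the Cauchy--Schwarz inequality, $n$ times the last expectation is at most $(\Theta_0\,n\E[\alpha^2])^{1/2}\le\eta$. By~\eqref{eq:psi} and~\eqref{eq:alpha}, it is also at most $\eta\Theta_0+C\eta^{-2}\delta$. Integrating~\eqref{eq:Ny} over $y$ now proves~\eqref{eq:g}.

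\smallskip\noindent\emph{Step 2: concentration.}
We pass from $-U$ to $U$ by changing one sign at a time. Let
\[
U_j=\sum_{k\le j}B_k-\sum_{k>j}B_k,\qquad N_j=\sum_{k<j}B_k-\sum_{k>j}B_k.
\]
Then $U_0=-U$, $U_n=U$, $U_j=N_j+B_j$ and $U_{j-1}=N_j-B_j$. Let $g_j,\tau_j,a_j,b_j,e_{j,\pm}$ be the quantities in Lemma~\ref{lem:taylor} for $(N,P,Q)=(N_j,\xi_j,\Gamma)$. Note that $\E[a_j\mid N_j]=0$, and that $\tau_j$ is independent of $N_j$.

Put $z=\E[F(U)]$. We have $|\E[F(U_j)-F(U_{j-1})]|\le8\E[\tau]$, and so $|\E[F(U_j)]-z|\le16\eta$ for all $j$. Next, apply the Efron--Stein inequality to $F(U_j)$, with $f_k$ obtained by deleting the $k$th summand. Lemma~\ref{lem:taylor}, \eqref{eq:tau} and~\eqref{eq:g} give $\var(F(U_j))\le C\eta$. Finally, Lemma~\ref{lem:taylor} shows that $F(U_j)$ and $F(N_j\pm\Gamma)$ differ from $F(N_j)$ by at most $7(g_j+\tau_j)$, which has second moment at most $C\eta$. By Chebyshev's inequality,
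\begin{equation}\label{eq:conc}
\p(|F(N_j)-z|>1)\le C\eta,\qquad\p(|F(N_j\pm\Gamma)-z|>1)\le C\eta,\qquad1\le j\le n.
\end{equation}

\smallskip\noindent\emph{Step 3: the small summands.}
Fix a smooth nondecreasing function $\phi$ such that $\phi(x)=x$ for $|x|\le23$ and $\phi'$ has compact support. Define
\[
h(N)=\phi(F(N)-z),\qquad\rho(x)=\phi(x)-x.
\]
The first three derivatives of $\rho$ are bounded. With $x_j=F(N_j)-z$, let
\[
D_j=\rho(x_j+a_j+b_j+e_{j,+})-\rho(x_j-a_j+b_j+e_{j,-})-2a_j\rho'(x_j).
\]
Since $\E[a_j\rho'(x_j)]=0$, telescoping gives
\begin{equation}\label{eq:telescope}
\E[h(U)-h(-U)]=\E[\tr(U^3)]+\sum_{j=1}^n\E[D_j].
\end{equation}
To bound $D_j$, remove $e_{j,\pm}$, expand around $x_j+b_j$, and then replace $\rho'(x_j+b_j)$ by $\rho'(x_j)$. The second-order terms cancel, so
\[
|D_j|\le C\big(\tau_j+\psi(|a_j|)+|a_j|\min\{b_j,1\}\big)\le C\big(\tau_j+\psi(g_j)\big).
\]
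The last inequality holds because $g\min\{\sqrt{g\tau},1\}$ is at most $g$ when $g>1$, and at most $g^3+\tau$ when $g\le1$. If $|x_j|\le1$ and $g_j\le1$, then all arguments of $\rho$ and $\rho'$ in $D_j$ lie in $[-22,22]$, so $D_j=0$. If $g_j>1$, then $\tau_j\le2\psi(g_j)$. Thus, in all cases,
\[
|D_j|\le C\big(\psi(g_j)+\tau_j\1_{\{|x_j|>1\}}\big).
\]
Since $\tau_j$ and $x_j$ are independent, \eqref{eq:tau}, \eqref{eq:g} and~\eqref{eq:conc} yield $\sum_j\E[|D_j|]\le C(\eta\Theta_0+\eta^{-2}\delta)$.

For the main term, the $B_k$ are independent and centred, and $n\E[\xi^2]\preceq H$. Hence
\[
\E[\tr(U^3)]=n\E[\tr(\xi^3)]-3n\tr(\E[\xi^2]\Gamma)+2n\tr(\Gamma^3)\ge\Theta_0-3\tr(H\Gamma)\ge\Theta_0-3\E[\alpha].
\]
By~\eqref{eq:alpha} and~\eqref{eq:telescope}, we conclude that
\begin{equation}\label{eq:small}
\E[h(U)-h(-U)]\ge(1-C\eta)\Theta_0-C\eta^{-2}\delta.
\end{equation}

\smallskip\noindent\emph{Step 4: the large summands.}
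Since $J\succeq0$ and $h$ is nondecreasing, both brackets in
\[
\Lambda\coloneqq[h(U+J)-h(U)]+[h(-U)-h(-U-J)]
\]
are nonnegative. If some $|Y_k|>1$, then $\tr(J^3)\ge1$, and
\begin{align*}
[F(U+J)-F(U)]+[F(-U)-F(-U-J)]&=\tr((U+J)^3)-\tr(U^3)\\
&=3\tr\big((U+J/2)^2J\big)+\tfrac14\tr(J^3)\ge\tfrac14.
\end{align*}
One of the two brackets on the left is then at least $1/8$. It follows that $\Lambda\ge1/8$ on each of the disjoint events
\[
A_k=\big\{|Y_k|>1,\ |Y_i|\le1\text{ for }i\ne k,\ |F(U)-z|\le1,\ |F(-U)-z|\le1\big\},\qquad1\le k\le n.
\]
These events are equally likely. On $\{|Y_1|>1\}$ we have $-U=N_1+\Gamma$ and $U=-N_1-\Gamma$. Here $N_1$ is independent of $Y_1$, and $-N_1$ has the law of $N_n$. Thus~\eqref{eq:conc} gives $\p(A_1)\ge\p(|Y|>1)(1-\Theta_1-C\eta)$, and so
\begin{equation}\label{eq:large}
\E[\Lambda]\ge\tfrac18(1-C\eta)\Theta_1.
\end{equation}

\smallskip\noindent\emph{Step 5: centring the large summands.}
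Let
\[
\Lambda'\coloneqq[h(M+L)-h(M)]+[h(-M)-h(-M-L)].
\]
We have $\E[M]=0$ and $\E[M^2]\preceq H$. Also $L^2\preceq H$, because for every $v\in\R^r$,
\[
|Lv|^2=n^2\big|\E[\langle Y,v\rangle Y;|Y|>1]\big|^2\le\Theta_1\,v^\top Hv.
\]
Since $\phi$ is Lipschitz, \eqref{eq:grad}, \eqref{eq:psi} and~\eqref{eq:alpha} give
\begin{equation}\label{eq:centre}
\E[\Lambda']\le C\tr\big((2\E[M^2]+L^2)L\big)\le C\tr(HL)=Cn\E[\alpha;|Y|>1]\le C(\eta\Theta_1+\eta^{-2}\delta).
\end{equation}

\smallskip\noindent\emph{Step 6: conclusion.}
The sublevel sets of $F$ are convex, so $\E[h(M)-h(-M)]\le d_\CD(M,-M)\int\phi'(x)\,\D x\le C\delta$. On the other hand, $h(M)-h(-M)=h(U)-h(-U)+\Lambda-\Lambda'$. Combining~\eqref{eq:small}, \eqref{eq:large} and~\eqref{eq:centre}, we obtain
\[
\big(\tfrac18-C\eta\big)\Theta\le C\eta^{-2}\delta.
\]
Choosing $\eta$ so that $C\eta\le1/16$ completes the proof.
\end{proof}

To apply Lemma~\ref{lem:asym}, we need a linear image $Y$ of $V$ for which $\Theta$ is large compared with $n\E[\alpha^2]$. The next lemma provides it. The identity~\eqref{eq:lewis} is the position of Lewis~\cite{Lewis}, whose short existence proof we include.

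\begin{lemma}\label{lem:lewis}
Let $\E[VV^\top]=I$ and $\E[|V|^4]<\infty$. There exists an invertible matrix $A$ such that $Y=AV$ satisfies
\begin{equation}\label{eq:lewis}
\E[|Y|\,YY^\top]=I.
\end{equation}
For $t\in(0,\infty]$, let $G_t(y)=\E[|Y|^2\langle Y,y\rangle^2;|Y|\le t]$. Then
\begin{equation}\label{eq:G}
|V|^2\le G_\infty(Y),\qquad\text{and}\qquad\E[G_t(Y)^2;|Y|\le t]\le\E[|Y|^6;|Y|\le t]\quad\text{for }t<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E[|AV|^3]\ge\|A\|^3$, the function $A\mapsto\frac13\E[|AV|^3]-\log|\det A|$ attains its minimum over the invertible matrices. At a minimiser, differentiation along $(I+sR)A$ gives $\E[|Y|\,Y^\top RY]=\tr R$ for every matrix $R$. This is~\eqref{eq:lewis}.

For $v\in\R^r$ and $y=Av$, \eqref{eq:lewis} and the Cauchy--Schwarz inequality give
\[
|v|^2=y^\top\E[|Y|\,YY^\top](A^{-1})^\top v=\E\big[|Y|\langle Y,y\rangle\langle V,v\rangle\big]\le G_\infty(y)^{1/2}|v|.
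\]
This proves the first inequality in~\eqref{eq:G}.

Next, \eqref{eq:lewis} says that $\E[|Y|\langle Y,y\rangle^2]=|y|^2$. Hence $G_t(y)^2\le|y|^2\,\E[|Y|^3\langle Y,y\rangle^2;|Y|\le t]$, again by the Cauchy--Schwarz inequality. Let $Y'$ be an independent copy of $Y$, and write $u=|Y|$ and $w=|Y'|$. By symmetry and the inequality $u^2w^3+u^3w^2\le u^4w+uw^4$,
\[
\E[G_t(Y)^2;u\le t]\le\E[u^2w^3\langle Y,Y'\rangle^2;u,w\le t]\le\E[u^4w\langle Y,Y'\rangle^2;u\le t]=\E[u^6;u\le t].\qedhere
\]
\end{proof}

The last lemma removes the truncation in~\eqref{eq:G}. It says that, when the Gaussian approximation is accurate, a set which the sample is unlikely to visit carries little variance.

\begin{lemma}\label{lem:ui}
There exists an absolute constant $\varepsilon_0\in(0,1/4]$ with the following property. In the notation of Theorem~\ref{thm:cov}, suppose that $d_\CD(W_n,W)\le\varepsilon_0$, and let $\Omega\subset\R^r$ be a Borel set with $n\p(V\notin\Omega)\le\varepsilon_0$. Then $\E[q(V)^2]\le2\E[q(V)^2;V\in\Omega]$ for every quadratic form $q$.
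\end{lemma}

\begin{proof}
The variance is lower semicontinuous under weak convergence, since $\var(T)=\frac12\E[(T-T')^2]$ for an independent copy $T'$. We may thus choose $\varepsilon_0$ such that every law within Kolmogorov distance $2\varepsilon_0$ of $\mathcal N(0,1)$ has variance at least $3/4$.

Let $m=\E[q(V)]$ and $\sigma^2=\var(q(V))$. If $\sigma>0$, consider
\[
T=\frac1{\sigma\sqrt n}\sum_{k=1}^n(q(V_k)-m)\1_{\{V_k\in\Omega\}}.
\]
Outside an event of probability at most $\varepsilon_0$, the variable $T$ equals a fixed linear function of $W_n$. The same function of $W$ is standard normal. Hence $3/4\le\var(T)\le\sigma^{-2}\E[(q(V)-m)^2;V\in\Omega]$. Therefore $\E[(q(V)-m)^2;V\notin\Omega]\le\sigma^2/4$, which also holds if $\sigma=0$. It follows that
\[
\E[q(V)^2;V\notin\Omega]\le\sigma^2/2+2\varepsilon_0m^2\le\tfrac12\E[q(V)^2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
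Write $\Delta=d_\CD(W_n,W)$. Let $Y=AV$ be as in Lemma~\ref{lem:lewis}, and let $\gamma=\E[G_\infty(Y)^2]^{1/2}$. Then $\sqrt\kappa\le\gamma<\infty$. We apply Lemma~\ref{lem:asym} to $\lambda Y$, where $\lambda>0$ is given by
\[
\lambda^6=\sqrt\eta\,n^{-3/2}\gamma^{-1}.
\]
In that lemma, $\alpha=n\lambda^6G_\infty(Y)$, so $n\E[\alpha^2]=\eta$. Moreover, $M=\lambda^2\sqrt n\,AW_nA^\top$. Since $W$ and $-W$ have the same law, $d_\CD(M,-M)\le2\Delta$. Thus $\Theta=n\E[\min\{\lambda^6|Y|^6,1\}]$ satisfies $\min\{\Theta,\eta\}\le C(\Delta+n^{-1/2})$.

Suppose that $\Delta+n^{-1/2}$ is smaller than a suitable absolute constant. Then $\Delta\le\varepsilon_0$ and
\[
n\p(|Y|>t)\le\Theta\le C(\Delta+n^{-1/2})\le\varepsilon_0,\qquad\text{where }t=1/\lambda.
\]
Hence Lemma~\ref{lem:ui} applies with $\Omega=\{v:|Av|\le t\}$. For fixed $y$, the variable $|Y|^2\langle Y,y\rangle^2$ is a sum of squares of quadratic forms in $V$, so $G_\infty(y)\le2G_t(y)$. The variable $G_\infty(Y)$ is itself a quadratic form in $V$. A second application of Lemma~\ref{lem:ui}, followed by~\eqref{eq:G}, gives
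\[
\gamma^2\le2\E[G_\infty(Y)^2;|Y|\le t]\le8\E[G_t(Y)^2;|Y|\le t]\le8\E[|Y|^6;|Y|\le t].
\]
Therefore $\Theta\ge n\lambda^6\gamma^2/8\ge\frac18\sqrt{\eta\kappa/n}$. Whether or not $\Delta+n^{-1/2}$ is small, we have shown that
\begin{equation}\label{eq:almost}
\Delta+n^{-1/2}\ge c_*\min\big\{1,\sqrt{\kappa/n}\big\}=c_*\sqrt{\min\{n,\kappa\}/n},
\end{equation}
for an absolute constant $c_*\in(0,1]$.

It remains to remove the term $n^{-1/2}$. Take $r_0>8/c_*^2$, so that $\kappa\ge r^2\ge4/c_*^2$. If $n\ge4/c_*^2$, then $n^{-1/2}$ is at most half of the right-hand side of~\eqref{eq:almost}, and the theorem follows.

Otherwise $n<r/2$. Since $W_n\succeq-\sqrt nI$, we have $\p(W\preceq\sqrt nI)=\p(W\succeq-\sqrt nI)\ge1-\Delta$. Also $\p(\tr W\ge0)\ge1/2$. So $W$ lies in the convex set $\{N:N\preceq\sqrt nI,\ \tr N\ge0\}$ with probability at least $1/2-\Delta$. The matrix $W_n$ never lies in this set, because it has the eigenvalue $-\sqrt n$ with multiplicity at least $r-n>r/2$. Hence $\Delta\ge1/4$, and the theorem holds with $c_0=\min\{c_*/2,1/4\}$.
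\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_0=2r_0$, $m=\lfloor d/2\rfloor$ and $V_k=(p_0(X_k),\ldots,p_m(X_k))^\top$. Then $\E[V_1V_1^\top]=I$, and $\E[|V_1|^4]=\kappa_m$ is finite since $4m\le2d$. For $i,j\le m$, the polynomial $p_ip_j-\1_{\{i=j\}}$ is centred and has degree at most $d$. It is therefore a linear combination of $p_1,\ldots,p_d$. Thus $W_n$ is a linear image of $\bm S_n$, and the same image of $\bm Z$ has the law of $W$. Hence $\Delta_\mu(n,d)\ge d_\CD(W_n,W)$, and Theorem~\ref{thm:cov} gives the first inequality in~\eqref{eq:lower}. The second follows from $\kappa_m\ge(m+1)^2\ge d^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

The following lemma relates $\kappa_m$ to the tails of $\mu$. The comparison between polynomial growth and the decay of a weight is the idea behind the restricted range inequalities of weighted approximation; see~\cite{LL}.

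\begin{lemma}\label{lem:cheb}
Let $\mu\in\mathcal M$, $m\in\N$ and $R>0$. If $\mu(|x|>R)\le1/(4\kappa_m)$, then
\[
\cosh^2(mt)\,\mu(|x|\ge R\cosh t)\le2,\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Let $p(x)=T_m(x/R)$. By~\eqref{eq:extremal} and the Cauchy--Schwarz inequality,
\[
\int_{|x|>R}p^2\,\D\mu\le\int_{|x|>R}K_m\,\D\mu\int p^2\,\D\mu\le\frac12\int p^2\,\D\mu.
\]
As $|p|\le1$ on $[-R,R]$, it follows that $\int p^2\,\D\mu\le2$. Finally, $|p(x)|\ge\cosh(mt)$ for $|x|\ge R\cosh t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{Arbitrary support.} Necessity follows from~\eqref{eq:lower}. The arcsine law has $\kappa_d\le(2d+1)^2$, so sufficiency follows from~\eqref{eq:upper}.

\smallskip\noindent\emph{Unbounded support: necessity.}
Suppose that $(n_d)$ suffices for a law $\mu\in\mathcal M$ with unbounded support, and that the series in~\eqref{eq:series} converges. By~\eqref{eq:lower}, $\kappa_m\le n_{2m}$ for large $m$, so $\sum_m(\log\kappa_m)^2/m^3<\infty$. Since $\kappa_m$ is nondecreasing,
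\begin{equation}\label{eq:dyadic}
\sum_{j=1}^\infty4^{-j}\big(\log(32\kappa_{2^j})\big)^2<\infty.
\end{equation}
Let $R_j=\inf\{R\ge0:\mu(|x|>R)\le1/(4\kappa_{2^j})\}$. The sequence $(R_j)$ is nondecreasing. It tends to infinity, because $\kappa_m\to\infty$ and the support is unbounded. For all large $j$ we thus have $R_j>0$ and
\[
\mu(|x|>R_j)\le\frac1{4\kappa_{2^j}}\le\mu(|x|\ge R_j).
\]
Write $R_{j+1}=R_j\cosh t_j$ with $t_j\ge0$. Lemma~\ref{lem:cheb} gives $\cosh^2(2^jt_j)\le8\kappa_{2^{j+1}}$, and hence $t_j\le2^{-j-1}\log(32\kappa_{2^{j+1}})$. Since $\log(R_{j+1}/R_j)\le t_j^2/2$, \eqref{eq:dyadic} shows that $(R_j)$ is bounded. This is a contradiction.

\smallskip\noindent\emph{Unbounded support: construction.}
The law will be a geometric mixture of arcsine laws on slowly growing intervals. Suppose that $n_d/d^2$ is nondecreasing for $d\ge d'$. Put $\ell_d=\max\{0,\log(n_d/d^2)\}$ for $d\ge d'$, and $\ell_d=0$ for $d<d'$. Then $(\ell_d)$ is nondecreasing, and~\eqref{eq:series} gives $\sum_d\ell_d^2/d^3=\infty$. In particular, $\ell_d\to\infty$. For $j\ge1$, let
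\[
u_j=\lfloor\ell_{2^{j-1}}/3\rfloor,\qquad\epsilon_j=\min\{1,2^{-j}u_j\}.
\]
The integers $u_j$ are nondecreasing and tend to infinity. Grouping the series into dyadic blocks shows that $\sum_j4^{-j}u_j^2=\infty$, and so $\sum_j\epsilon_j^2=\infty$. For integers $v\ge0$, define
\[
R(v)=\exp\Big(\frac1{100}\sum_{i:\,u_i\le v}\epsilon_i^2\Big),\qquad w_v=(1-e^{-1})e^{-v},\qquad\text{and let}\qquad\mu=\sum_{v=0}^\infty w_v\,\nu_{R(v)}.
\]
Each $R(v)$ is finite and $R(v)\uparrow\infty$. Hence $\mu$ is symmetric and has a positive density on $\R$.

Fix $j$ and $v>u_j$, and let $s=\log(R(v)/R(u_j))$. Every index $i$ with $u_j<u_i\le v$ satisfies $i>j$ and $\epsilon_i\le\min\{1,2^{-i}v\}$. Therefore
\[
s\le\frac1{100}\min\Big\{2^{-j}v,\ \frac{4^{-j}v^2}3\Big\}.
\]
As $j$ is arbitrary, the first of these bounds shows that $R(v)=e^{o(v)}$, so $\mu\in\mathcal M$. Moreover,
\[
\operatorname{arccosh}(e^s)=s+\log\big(1+\sqrt{1-e^{-2s}}\big)\le s+\sqrt{2s}\le2^{-j}v/8.
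\]
Thus $R(v)\le R(u_j)\cosh(2^{-j}v/8)$, and this holds trivially for $v\le u_j$ as well.

Now let $2^{j-1}\le d<2^j$. Since $\mu\ge w_{u_j}\nu_{R(u_j)}$, \eqref{eq:extremal} gives $K_d\le(2d+1)/w_{u_j}$ on $[-R(u_j),R(u_j)]$. By~\eqref{eq:growth}, $K_d\le(2d+1)e^{v/4}/w_{u_j}$ on the support of $\nu_{R(v)}$, for every $v$. Consequently,
\[
\kappa_d\le\frac{(2d+1)^2}{w_{u_j}^2}\sum_{v=0}^\infty w_ve^{v/2}\le Cd^2e^{2u_j}\le Cd^2e^{2\ell_d/3}.
\]
For large $d$ we have $n_d=d^2e^{\ell_d}$, so $\kappa_d/n_d\le Ce^{-\ell_d/3}\to0$. By~\eqref{eq:upper}, $(n_d)$ suffices for $\mu$.
\end{proof}

\subsection{Proofs of the Examples from Subsection~\ref{sec:examples}}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Part~(a). The estimate for Christoffel functions of Jacobi weights in~\cite[Sec.~6.3]{Nevai}, transferred to $[0,1]$, states that
\[
K_m(x)\asymp m\,(x+m^{-2})^{1/2-a}(1-x+m^{-2})^{1/2-b},\qquad\text{uniformly in }x\in[0,1]\text{ and }m\in\N.
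\]
The contribution of $[0,1/2]$ to $\kappa_m$ is thus of order $m^2\int_0^{1/2}(x+m^{-2})^{1-2a}x^{a-1}\,\D x$. For $m\ge2$, split this integral at $x=m^{-2}$. It has order $1$, $\log m$ or $m^{2a-2}$, according as $a<1$, $a=1$ or $a>1$. The same holds on $[1/2,1]$ with $b$ in place of $a$. Hence $\kappa_{\lfloor d/2\rfloor}\asymp\kappa_d\asymp D_d^2$, and the claim follows from~\eqref{eq:lower} and~\eqref{eq:upper}.

Part~(b). Let $V$ equal $\pi_j^{-1/2}$ times the $j$th standard basis vector with probability $\pi_j$. Then $\E[VV^\top]=I$ and $\E[|V|^4]=\sum_j\pi_j^{-1}$, and $W_n$ is an affine image of $\bm N$. Theorem~\ref{thm:cov} gives the lower bound. For the upper bound, let $\mu$ put mass $\pi_j$ at the point $j$, and let $d=r-1$. Every function on $\{1,\ldots,r\}$ is a polynomial of degree at most $d$. Hence $\bm N$ is an affine image of $\bm S_n$, and $K_d(j)=\pi_j^{-1}$ by~\eqref{eq:extremal}. Thus $\kappa_d=\sum_j\pi_j^{-1}$, and~\eqref{eq:upper} applies.
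\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
All the laws in question belong to $\mathcal M$. By~\eqref{eq:lower} and~\eqref{eq:upper}, it suffices to estimate $\kappa_m$ for large $m$. In this proof, constants may depend on $\mu$.

Part~(a). The product formula $H_m^2=\sum_{k=0}^m(m-k)!\binom mk^2H_{2k}$, the bound $\binom{2k}k\ge4^k/(2k+1)$ and the Cauchy--Schwarz inequality give
\[
\kappa_m\ge\int p_m^4\,\D\mu=\sum_{k=0}^m\binom mk^2\binom{2k}k\ge\frac1{2m+1}\sum_{k=0}^m\binom mk^24^k\ge\frac{9^m}{(m+1)(2m+1)}.
\]

Part~(b). Let $R=(\epsilon m)^{1/a}$ and $\cosh t=2$. Then $\cosh^2(mt)\ge4^m$ and $\mu(|x|\ge2R)\ge e^{-C\epsilon m}$. For a small fixed $\epsilon>0$, the conclusion of Lemma~\ref{lem:cheb} fails for all large $m$. Hence $4\kappa_m>1/\mu(|x|>R)\ge e^{c\epsilon m}$.

Part~(c). Here $-\log\mu(|x|>R)\sim e^R$ as $R\to\infty$. Let $u=m/\sqrt{\log m}$ and $R=\log u$, and define $t>0$ by $R\cosh t=\log(2u)$. Then $t\sim\sqrt{2\log2/\log m}$, so
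\[
\log\cosh^2(mt)\sim\sqrt{8\log2}\;u,\qquad-\log\mu(|x|\ge R\cosh t)\sim2u.
\]
Since $8\log2>4$, the conclusion of Lemma~\ref{lem:cheb} fails for large $m$. Hence $\log\kappa_m\ge(1-o(1))u$.

For the upper bound, $\mu$ dominates $ce^{-u}$ times the uniform law on $[-R,R]$. By~\eqref{eq:extremal}, $K_m\le Cm^2e^u$ on that interval. For $s\ge0$ we have $R+s\le R\cosh\sqrt{2s/R}$, and $4m\sqrt{2/R}\le6u$ for large $m$. Thus~\eqref{eq:growth} gives
\[
\kappa_m\le Cm^4e^{2u}\Big(1+\int_0^\infty\exp\big(u(6\sqrt s-e^s)\big)\,\D s\Big)\le e^{Cu},
\]
where we used $6\sqrt s-e^s\le C-s$. Hence $\log\kappa_m\asymp m/\sqrt{\log m}$.
\end{proof}

\end{document}
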